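\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[margin=0.85in]{geometry}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\SR}{\mathrm{SR}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\bpi}{{\bm{\pi}}}
\newcommand{\bmu}{{\bm{\mu}}}
\newcommand{\bsig}{{\bm{\Sigma}}}
\newcommand{\bth}{{\bm{\vartheta}}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ba}{\mathbf{a}}
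\newcommand{\be}{\mathbf{e}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bzero}{\mathbf{0}}

\begin{document}
\title{\bf A Phase Transition in Long-Horizon\\ Mean-Variance Portfolio Optimization\\ around a Reference Portfolio}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Without constraints, the best Sharpe ratio of terminal wealth grows exponentially with the horizon $T$. We determine what remains of this growth when the portfolio weights must stay in a compact convex set, such as a tracking-error ball around a reference portfolio. Returns are i.i.d.\ or follow Black--Scholes dynamics. The set keeps wealth positive (with a moment condition), excludes the all-cash portfolio, and contains a portfolio of positive growth. The answer depends on the gap $\Delta$ between the largest logarithmic growth rate and the smallest root-mean-square growth rate in the set. The best Sharpe ratio decays exponentially at an explicit rate if $\Delta<0$, and has exact order $(\Delta+T^{-1/2})^{1/2}$ if $\Delta\ge0$. We also find the exponential rate of the efficient frontier. We then locate the transition under estimation risk. Over a convex family of markets with uniform moment bounds, learning does not move the threshold attained by a fixed two-portfolio rule. For Black--Scholes markets with known covariance, $p$ assets and $n$ periods of data, we find the critical tracking error as $p/n\to c$, with a converse for all policies at horizons $T=o(n)$.
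\end{abstract}

\section{Introduction}

The multiperiod mean-variance (MV) policy of \citet{LiNg} earns a large premium from feedback. If the best one-period Sharpe ratio is $\theta$, the Sharpe ratio of its terminal wealth after $T$ periods is $\sqrt{(1+\theta^2)^T-1}$. A portfolio rebalanced to fixed nonzero weights behaves in the opposite way: its terminal Sharpe ratio eventually decays exponentially. The feedback policy, however, takes extreme positions and depends on estimated moments. \citet{DGW} therefore propose to penalize its distance from a reference portfolio, in order to keep both the dynamic premium and the stability of the reference. They analyze the resulting policy in high dimensions at a fixed horizon.

Their proposal raises a question that does not depend on the choice of penalty. \emph{How far must an investor be allowed to move from the reference before feedback changes the long-run behavior of risk?} We answer it by optimizing over every policy that stays close to the reference. With $X_t$ denoting wealth and $\bpi_t$ the weights on the risky assets, the problem is
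\[
\SR_T^\ast=\sup\Big\{\frac{\E[X_T]-1}{\sqrt{\Var[X_T]}}\ :\ \bpi_t\in K\text{ at all times}\Big\}.
\]
We call the compact convex set $K$ the \emph{mandate}. The leading example is the tracking-error ball $\|\bpi-\bw\|_{\bsig}\le\epsilon$ around a reference $\bw$. The long-only, fully invested portfolios form another. A bounded set of weights destroys both the linear-quadratic structure and the conic scaling on which explicit multiperiod MV solutions rest.

We show that two one-period quantities decide the outcome. If $R_\bpi$ is the gross return of the portfolio $\bpi$, they are
\[
g_+=\max_{\bpi\in K}\E[\log R_\bpi],\qquad g_-=\min_{\bpi\in K}\tfrac12\log\E[R_\bpi^2].
\]
Our results hold for i.i.d.\ and for Black--Scholes returns, under the solvency condition in Assumption~\ref{as1}.

First, for mandates that exclude the all-cash portfolio, we find the exponential rate of the efficient frontier (Theorem~\ref{thm:frontier}). Expected wealth $e^{gT}$ can be earned with a standard deviation of the same order if $g_-<g<g_+$. For $g$ outside $[g_-,g_+]$ the standard deviation must be exponentially larger than this target. The rule that works inside the window uses only two portfolios.

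Second, if also $g_+>0$, we prove a phase transition in $\Delta=g_+-g_-$ (Theorem~\ref{thm:phase}). The best Sharpe ratio decays exponentially for $\Delta<0$, has exact order $T^{-1/4}$ for $\Delta=0$, and stays between two positive constants for $\Delta>0$. In the Black--Scholes market this gives an explicit critical tracking error. The unconstrained premium returns at a second threshold, where the permitted tracking error passes the volatility of the reference (Corollary~\ref{cor:te}).

Third, we let the market be an unknown member of a convex family with uniform moment bounds (Theorem~\ref{thm:robust}). If the windows $(g_-,g_+)$ of all members share an open interval, a fixed two-portfolio rule keeps risk proportional to expected wealth in all of them. If two of the closed windows are disjoint, every policy fails exponentially in some member, however it learns.

Finally, we treat the high-dimensional regime $p/n\to c$ in the Black--Scholes market with known covariance (Theorem~\ref{thm:hd}). Estimation risk moves the critical tracking error through one explicit substitution. A data-driven rule succeeds above the new threshold at all long horizons, and no policy succeeds below it at horizons $T=o(n)$.

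\subsection{Related Literature}

The unconstrained problem was solved by \citet{LiNg} and, in continuous time, by \citet{ZhouLi}. Explicit or recursive solutions exist for no-shorting and other cone constraints \citep{HuZhou,CGLL} and for a no-bankruptcy constraint \citep{BJPZ}. \citet{LabbeHeunis} develop a duality for convex constraints on the amounts invested. With bounded weights the problem has been solved numerically \citep{WangForsyth}. We know of no earlier determination of its long-horizon behavior.

The closest formulations penalize the deviation from a reference, as in \citet{LLP} in continuous time and \citet{DGW} in discrete time. A quadratic penalty keeps the problem linear-quadratic but does not bound the weights. \citet{AlAradi} study tracking penalties under a growth objective. The one-period frontier under a tracking-error limit is due to \citet{Roll} and \citet{Jorion}.

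Our proofs borrow from several sources. The link between power moments of wealth and the probability of beating a growth target comes from \citet{Pham} and \citet{Stutzer}. Variance also charges for overshooting the target, which is why $g_-$ appears here. We use the numeraire property of the Kelly portfolio \citep{Kelly,BellCover}. The critical case uses fluctuation estimates of the type in \citet{Kozlov}, and a logarithmically curved barrier as in the theory of branching processes \citep{Bramson}. The proof that learning does not help chains a two-point inequality in the style of \citet{BrownLow}.

The loss of one-period Sharpe ratio caused by an estimated mean is well understood \citep{KanZhou,Pav,AoLiZheng}, and \citet{DNX} derive limits of this kind for arbitrage portfolios. The attenuation factor in Section~\ref{sec:hd} is the known one. Its effect on the long-horizon threshold is new.

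\subsection{Paper Organization and Notations}

Section~\ref{sec:model} treats a known market and Section~\ref{sec:stat} an unknown one. Section~\ref{sec:num} evaluates the thresholds, and Section~\ref{sec:concl} concludes. The proofs are in the supplementary material.

Vectors and matrices are in boldface, and $\|\bx\|_{\bsig}^2=\bx^\top\bsig\bx$. The letter $C$ denotes a positive constant that does not depend on the horizon or the policy and may change between lines. We write $a\asymp b$ if $b/C\le a\le Cb$. Unlike \citet{DGW}, we do not divide the terminal Sharpe ratio by $\sqrt T$.

\section{Market Models and Multiperiod MV Portfolios under a Mandate}\label{sec:model}

\subsection{The constrained problem}

There are $p$ risky assets. Wealth is measured in units of the risk-free account, $X_0=1$, and the horizon $T$ is an integer. We treat two models together.

In the \emph{discrete model}, the discounted excess returns $\bP_0,\bP_1,\dots$ are i.i.d.\ with mean $\bmu$ and covariance $\bsig\succ0$, and
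\[
X_{t+1}=X_t(1+\bpi_t^\top\bP_t).
\]
In the \emph{Black--Scholes model}, $\bB$ is a standard Brownian motion, $\bsig\succ0$, and
\[
dX_t=X_t\,\bpi_t^\top(\bmu\,dt+\bsig^{1/2}d\bB_t).
\]
A \emph{policy} is any nonanticipating process with values in $K$. It may depend on $T$, on the whole past and on independent randomization. In the Black--Scholes model it may trade continuously. The information at time $t$ is $\cF_t$, and $\theta^2=\bmu^\top\bsig^{-1}\bmu$.

Let $R_\bpi$ be the gross return from keeping the weights $\bpi$ for one period, and let $\Lambda_\bpi(q)=\log\E[R_\bpi^q]$. In the discrete model $R_\bpi=1+\bpi^\top\bP_0$. In the Black--Scholes model $R_\bpi$ is lognormal and $\Lambda_\bpi(q)=q\bpi^\top\bmu+\frac12q(q-1)\|\bpi\|_\bsig^2$.

\begin{assumption}\label{as1}
The mandate $K\subset\mR^p$ is compact and convex, $R_\bpi>0$ almost surely for each $\bpi\in K$, and $\sup_{\bpi\in K}\E[R_\bpi^2+R_\bpi^{-1}]<\infty$.
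\end{assumption}

The conditions on $R_\bpi$ always hold in the Black--Scholes model. In the discrete model they hold, for example, for long-only unlevered portfolios of assets with lognormal returns.

\subsection{Two growth rates and a switching rule}

Let $\bpi_+$ attain $g_+$ and let $\bpi_-$ attain $g_-$. Thus $\bpi_+$ is the Kelly portfolio of the mandate, and $\bpi_-$ makes the second moment grow as slowly as possible. Put
\[
\Delta=g_+-g_-,\qquad \Lambda(q)=\max_{\bpi\in K}\Lambda_\bpi(q)\quad(0\le q\le1).
\]
For a single risky portfolio, Jensen's inequality gives $\Delta<0$. The gap can become positive once the mandate offers a choice. Feedback then exploits the fact that the mean and the variance of wealth are generated by different paths.

\begin{proposition}[Switching rule]\label{prop:switch}
Suppose $\E[\log R_{\bpi'}]\ge g+\eta$ and $\frac12\log\E[R_{\bpi''}^2]\le g-\eta$ for some $\eta>0$, and that $\E[R^2+R^{-1}]\le C_0$ for both portfolios. Fix $A\ge1$. In period $t$, hold $\bpi'$ if $X_t\le Ae^{gt}$ and hold $\bpi''$ otherwise. Then
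\[
Ae^{gT}/C\ \le\ \E[X_T]\ \le\ \sqrt{\E[X_T^2]}\ \le\ CAe^{gT}\qquad\text{for all }T\ge C\log A,
\]
where $C$ depends only on $\eta$ and $C_0$.
\end{proposition}

The rule does not use the horizon, and it needs only two strict inequalities about the market. Both facts will matter under estimation risk.

\subsection{The efficient frontier and the phase transition}

Let $V_T(g)$ be the infimum of $\Var[X_T]$ over all policies with $\E[X_T]\ge e^{gT}$. No policy has $\E[X_T]>e^{\Lambda(1)T}$.

\begin{theorem}\label{thm:frontier}
Suppose Assumption~\ref{as1} holds and $\bzero\notin K$. For every $g<\Lambda(1)$,
\begin{equation}\label{eq:v}
\lim_{T\to\infty}\frac1T\log V_T(g)=v(g):=\max\Big\{2g_-,\ \ 2g+\sup_{0\le q<1}\frac{qg-\Lambda(q)}{1-q}\Big\}.
\end{equation}
We have $v(g)=2g$ if $g_-\le g\le g_+$, and $v(g)>2g$ otherwise. If $g_-<g<g_+$, then $V_T(g)\asymp e^{2gT}$ for all large $T$.
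\end{theorem}

The window $[g_-,g_+]$ closes as $\Delta$ falls through zero. Our main result describes the best Sharpe ratio on both sides of this point and at the point itself.

\begin{theorem}\label{thm:phase}
Suppose Assumption~\ref{as1} holds, $\bzero\notin K$ and $g_+>0$.
\begin{enumerate}
\item[(i)] If $\Delta<0$, then
\begin{equation}\label{eq:gamma}
\gamma:=\max_{0\le q\le1}\frac{2(qg_--\Lambda(q))}{2-q}>0,\qquad \lim_{T\to\infty}\frac1T\log\SR_T^\ast=-\frac\gamma2,
\end{equation}
and $\SR_T^\ast\le(e^{\gamma T}-1)^{-1/2}$ for every $T\ge1$.
\item[(ii)] If $\Delta\ge0$, there is $T_0$ such that
\begin{equation}\label{eq:scaling}
(\SR_T^\ast)^2\asymp\Delta+T^{-1/2}\qquad\text{for all }T\ge T_0.
\end{equation}
\end{enumerate}
The estimate in (ii) is uniform in the following sense. Fix the market, a mandate $\bar K\not\ni\bzero$ satisfying Assumption~\ref{as1}, and $\bw\in\bar K$ with $\E[\log R_\bw]>0$. Then $T_0$ and the constants can be taken the same for all mandates with $\bw\in K\subset\bar K$ and $\Delta\ge0$.
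\end{theorem}

The right side of \eqref{eq:scaling} has a direct meaning. It is the order of the probability that the wealth of the Kelly portfolio stays above $e^{g_-t}$ at all integer times up to $T$. For $\Delta$ small, the order is attained by a switching rule with a curved boundary:
\begin{equation}\label{eq:curved}
\text{hold }\bpi_+\text{ in period }t\text{ if }\ X_t\le e^{g_-t}\Big(\frac{T+1}{T-t+1}\Big)^2,\qquad\text{and hold }\bpi_-\text{ otherwise.}
\end{equation}

\subsection{The critical tracking error}\label{sec:te}

In the Black--Scholes model the thresholds are explicit. Take a reference $\bw$ with volatility $\sigma=\|\bw\|_\bsig$ and Sharpe ratio $\theta_w=\bw^\top\bmu/\sigma$. Assume $\theta_w>\sigma/2$, which says that the reference has positive growth. Let $\alpha=(\theta^2-\theta_w^2)^{1/2}$ be the best Sharpe ratio of a portfolio uncorrelated with $\bw$. For a subspace $\cS$ of permitted active positions, consider
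\begin{equation}\label{eq:Keps}
K_\epsilon=\{\bw+\ba:\ \ba\in\cS,\ \|\ba\|_\bsig\le\epsilon\}.
\end{equation}
Put $\phi_\epsilon(d)=\max_{0\le a\le\epsilon}(ad-a^2/2)$, and let $d_\pm$ be the maximum of $\ba^\top(\bmu\pm\bsig\bw)$ over $\ba\in\cS$ with $\|\ba\|_\bsig\le1$. The two optimizations that define $g_\pm$ give
\begin{equation}\label{eq:gap}
\Delta=\phi_\epsilon(d_+)+\phi_\epsilon(d_-)-\sigma^2.
\end{equation}

\begin{corollary}\label{cor:te}
In the Black--Scholes model with $\theta_w>\sigma/2$ and $\cS=\mR^p$, we have $d_\pm^2=(\theta_w\pm\sigma)^2+\alpha^2$, and \eqref{eq:gap} has exactly one zero $\epsilon^\ast\in(0,\sigma)$. As $T\to\infty$,
\[
\SR_T^\ast\ \begin{cases}
=e^{-\gamma T/2+o(T)},&\epsilon<\epsilon^\ast,\\
\asymp T^{-1/4},&\epsilon=\epsilon^\ast,\\
\asymp1,&\epsilon^\ast<\epsilon<\sigma,\\
=\sqrt{e^{\theta^2T}-1},&\epsilon>\sigma.
\end{cases}
\]
For each $\epsilon_1<\sigma$, $(\SR_T^\ast)^2\asymp(\epsilon-\epsilon^\ast)+T^{-1/2}$ uniformly in $\epsilon\in[\epsilon^\ast,\epsilon_1]$ and large $T$. Moreover
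\begin{equation}\label{eq:epsstar}
\epsilon^\ast=\tfrac12\Big(d_++d_--\sqrt{(d_++d_-)^2-4\sigma^2}\Big)
\end{equation}
whenever the right side is at most $d_-$.
\end{corollary}

Thus the exponential premium is absent for every tracking-error limit below the volatility of the reference. What a moderate limit can buy is an end to the exponential growth of relative risk.

The penalized policy of \citet{DGW} generically has no exponential premium either. In our units, its last-period holding has the form $\bu=\beta\bD^{-1}\hat\bmu+X_{T-1}\bD^{-1}\bQ\bw$. Here $\beta$ is a scalar, $\bQ$ is the penalty matrix and $\bD=\hat\bsig+\hat\bmu\hat\bmu^\top+\bQ$. If $\bQ\bw$ is not parallel to $\hat\bmu$, then $\bD^{-1}\bQ\bw$ is at some $\bsig$-distance $d>0$ from the line through $\bD^{-1}\hat\bmu$. Given the estimates, $\Var[X_T]\ge\E\|\bu\|_\bsig^2\ge d^2\,\E[X_{T-1}^2]$ and $\E[X_T]\le\E[X_{T-1}]+\theta\,\E\|\bu\|_\bsig$. For fixed $\bQ$ and $\bw$, the terminal Sharpe ratio is therefore at most $\theta+1/d$ at every horizon.

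\section{The Transition under Estimation Risk}\label{sec:stat}

\subsection{An unknown market in a convex family}

Let $\cM$ be a convex set of return distributions in the discrete model, or a convex set of drift vectors with a common $\bsig$ in the Black--Scholes model. In the first case the mean, the covariance and the shape of the distribution may all be unknown. The policy knows $\cM$ and may learn from the returns it sees. Put
\[
G_-=\sup_{\cM}g_-,\qquad G_+=\inf_{\cM}g_+.
\]
A long horizon supplies enough data to identify the market. One might therefore expect a single policy to succeed in every market with $\Delta>0$. This is false.

\begin{theorem}\label{thm:robust}
Suppose Assumption~\ref{as1} holds in every market of $\cM$, with a common moment bound.
\begin{enumerate}
\item[(i)] If $G_-<g<G_+$, there are two fixed portfolios in $K$ whose switching rule satisfies $\E[X_T]\asymp\sqrt{\E[X_T^2]}\asymp e^{gT}$, uniformly in $T$ and over $\cM$. If $g>0$, its Sharpe ratio is bounded away from zero, uniformly over $\cM$ and large $T$.
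\item[(ii)] Let $G_->G_+$ and $\kappa\ge0$. There are $\gamma'>0$ and finitely many markets in $\cM$ such that, for all large $T$, every policy has Sharpe ratio at most $e^{-\gamma'T}$ in one of these markets. This holds even if the policy also sees a training sample of up to $\kappa T$ periods, with moments taken over that sample as well.
\end{enumerate}
\end{theorem}

The obstruction is a rigidity of growth rates. Suppose wealth grows at rates that differ by $\delta$ in two markets at distance of order $\delta$. In the slower market, the returns imitate the faster one with probability $e^{-O(\delta^2)T}$. This event multiplies squared wealth by $e^{2\delta T}$, so for small $\delta$ it dominates the variance. A policy with bounded relative risk must therefore use the same growth rate throughout a convex family.

\subsection{High dimensions: known $\bsig$ and estimated $\bmu$}\label{sec:hd}

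We now use the out-of-sample criterion of \citet{DGW}, in which the Sharpe ratio is computed conditionally on the training sample. We work in the Black--Scholes model, where a continuous price record reveals $\bsig$. The investor has observed $n$ periods before time zero, so that $\hat\bmu\sim\mathcal N(\bmu,\bsig/n)$. Let $n\to\infty$ with $p/n\to c\in(0,\infty)$, and keep $\sigma,\theta_w,\alpha,\epsilon$ fixed with $\theta_w>\sigma/2$.

The mandate is \eqref{eq:Keps}, of one of two types. Either $\cS=\mR^p$ and $\epsilon<\sigma$, or active positions are \emph{beta-neutral}, meaning $\cS=\{\ba:\ba^\top\bsig\bw=0\}$. Put
\[
\alpha_c=\frac{\alpha^2}{\sqrt{\alpha^2+c}}.
\]
The \emph{reduced market} has two assets, identity covariance, drift $(\theta_w,\alpha_c)$, reference $(\sigma,0)$ and a mandate of the same type. Write $\Delta_c$ and $\gamma_c$ for its values of \eqref{eq:gap} and \eqref{eq:gamma}.

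\begin{theorem}\label{thm:hd}
In this setting the following hold.
\begin{enumerate}
\item[(i)] If $\Delta_c>0$, there is a switching rule computed from $(\hat\bmu,\bsig,n)$ and the mandate, and there are constants $C$ and $T_0$, such that with probability tending to one its out-of-sample Sharpe ratio is at least $1/C$ for all $T\ge T_0$.
\item[(ii)] Let $\Delta_c<0$, $0<\gamma'<\gamma_c$, $T_n\to\infty$ and $T_n/n\to0$. For any sequence of policies, which may keep learning and may know $(\theta_w,\alpha)$, there are drifts $\bmu_n$ with these values of $(\theta_w,\alpha)$ such that with probability tending to one the out-of-sample Sharpe ratio at horizon $T_n$ is at most $e^{-\gamma'T_n/2}$.
\end{enumerate}
\end{theorem}

For a beta-neutral mandate, $d_\pm=\alpha_c$ in the reduced market, and the threshold is a sample size. Let $a_\epsilon=(\sigma^2+\epsilon^2)/(2\epsilon)$ for $0<\epsilon<\sigma$ and $a_\epsilon=\sigma$ for $\epsilon\ge\sigma$. By \eqref{eq:gap}, $\Delta_c>0$ exactly when $\alpha_c>a_\epsilon$, that is, when
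\begin{equation}\label{eq:cstar}
c<\alpha^2\big(\alpha^2/a_\epsilon^2-1\big).
\end{equation}
If $c>\alpha^2(\alpha^2/\sigma^2-1)$, part (ii) applies to every beta-neutral tracking-error limit.

\section{Numerical Illustration}\label{sec:num}

Measure time in years and take $\sigma=0.16$, $\theta_w=0.4$ and $\alpha=1$. Table~\ref{tab} evaluates the limiting formulas. It is not a finite-sample simulation. The values $c=4.8$ and $c=28$ correspond to ten years of data on 48 and 280 assets, two of the universes in \citet{DGW}.

\begin{table}[htbp]
\centering
\caption{Critical annual tracking error.}\label{tab}
\begin{tabular}{lcccc}
\toprule
& known $\bmu$ & $c=4.8$ & $c=28$ & $c\to\infty$\\
\midrule
$\alpha_c$ & 1 & 0.415 & 0.186 & 0\\
Unrestricted active positions & 1.18\% & 2.22\% & 2.96\% & 3.34\%\\
Beta-neutral active positions & 1.29\% & 3.21\% & 9.14\% & none suffices\\
\bottomrule
\end{tabular}
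\end{table}

Estimation risk matters much more for the beta-neutral investor. An unrestricted investor can still vary the exposure to the reference when nothing is known about the other assets. With a beta-neutral limit of $4\%$, condition \eqref{eq:cstar} reads $c<7.65$, or about 37 years of data for 280 assets.

These thresholds concern long horizons. For the reference alone $\gamma=\sigma^2$, which corresponds here to a time scale of about 39 years.

\section{Conclusion}\label{sec:concl}

For mandates that exclude cash, the long-horizon MV problem is governed by a comparison between the best logarithmic growth and the slowest root-mean-square growth that the mandate allows. The comparison determines the phase of the Sharpe ratio and the targets that can be met with proportional risk. Parameter uncertainty over a convex family replaces each rate by its worst case. In the high-dimensional model it attenuates the part of the drift that the reference does not capture.

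The results concern the MV criterion, which charges for gains above the target. The portfolio $\bpi_-$ gives up return when wealth is high, so the switching rule is not a recommendation for investors with increasing utility; see \citet{CLWZ} on this feature of MV policies. We have not treated the borderline cases $\bzero\in\partial K$ with $\bzero\in K$, $G_-=G_+$ and $\Delta_c=0$. The high-dimensional threshold with an estimated covariance matrix, and its converse for horizons of order $n$, remain open.

\clearpage
\begin{center}{\Large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}\renewcommand{\thesection}{S\arabic{section}}
\setcounter{equation}{0}\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelemma}{S\arabic{lemma}}

\section{Proofs for Section 2}

\subsection{Basic inequalities}

For a positive random variable $X$ put $H(X)=(\E X)^2/\E[X^2]$. The Sharpe ratio of any policy satisfies
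\begin{equation}\label{S:SRH}
\SR\le\sqrt{\frac{H(X_T)}{1-H(X_T)}},\qquad\text{and}\qquad \SR\ge\tfrac12\sqrt{H(X_T)}\ \text{ if }\E[X_T]\ge2.
\end{equation}
For $0\le q\le1$, H\"older's inequality gives $(\E X)^{2-q}\le\E[X^q]\,(\E[X^2])^{1-q}$. Equivalently,
\begin{equation}\label{S:holder}
H(X)\le(\E[X^q])^{2/(2-q)}\,(\E[X^2])^{-q/(2-q)}.
\end{equation}
Assumption~\ref{as1} gives $\E e^{|\log R_\bpi|}\le C$ on $K$. By Jensen's inequality and a Taylor expansion,
\begin{equation}\label{S:Lam0}
\Lambda(q)\ge qg_+\quad(0\le q\le1),\qquad \Lambda(q)\le qg_++Cq^2\quad(0\le q\le\tfrac12).
\end{equation}
Let $X_t^+$ be the wealth from always holding $\bpi_+$.

\begin{lemma}\label{lem:basic}
Under Assumption~\ref{as1}, every policy has the following properties.
\begin{enumerate}
\item[(a)] $X_t^qe^{-\Lambda(q)t}$ is a supermartingale for $0\le q\le1$, and $X_t^2e^{-2g_-t}$ is a submartingale.
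\item[(b)] $X_t/X_t^+$ is a supermartingale.
\item[(c)] If $\bzero\notin K$, then $\Var[X_T]\ge\E[X_T^2]/C$ for all $T\ge1$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) In the discrete model $\E[X_{t+1}^q\mid\cF_t]=X_t^qe^{\Lambda_{\bpi_t}(q)}$. In the Black--Scholes model $X_t^q$ has drift $\Lambda_{\bpi_t}(q)X_t^q$ by It\^o's formula. Its local martingale part is a martingale because $K$ is bounded.

(b) In the discrete model, fix $\bpi\in K$ and put $Z=R_\bpi/R_{\bpi_+}-1$. Since $K$ is convex and $\bpi_+$ is optimal, $\E[\lambda^{-1}\log(1+\lambda Z)]\le0$ for $0<\lambda\le1$. The integrand increases to $Z$ as $\lambda\downarrow0$, so $\E[Z]\le0$. In the Black--Scholes model the ratio has relative drift $(\bpi_t-\bpi_+)^\top(\bmu-\bsig\bpi_+)$, which is nonpositive by the first-order condition for $\bpi_+$.

(c) Let $\delta=\min_K\|\bpi\|_\bsig>0$. In the discrete model $\Var[X_T]\ge\delta^2\E[X_{T-1}^2]\ge\E[X_T^2]/C$. In the Black--Scholes model let $\tau=1/(1+4\theta^2)$ and write $X_T=X_{T-\tau}+A+I$, where $A$ is the drift integral and $I$ the stochastic integral over $[T-\tau,T]$. Since $|\bpi^\top\bmu|\le\theta\|\bpi\|_\bsig$, we have $\E[A^2]\le\tau\theta^2\E[I^2]\le\E[I^2]/4$. As $I$ is uncorrelated with $X_{T-\tau}$, the triangle inequality gives $\Var[X_T]\ge\E[I^2]/4$. Finally $\E[I^2]\ge\delta^2\int_{T-\tau}^T\E[X_t^2]\,dt\ge\E[X_T^2]/C$.
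\end{proof}

\subsection{Proof of Proposition~\ref{prop:switch}}

The hypotheses force $|g|\le\log C_0$. Put $W_t=X_te^{-gt}/A$, so that $W_0=1/A\le1$. Splitting according to whether $W_t>1$,
\[
\E[W_{t+1}^2]\le e^{-2\eta}\,\E[W_t^2]+C.
\]
Hence $\E[W_T^2]\le C$. Next let $\xi=\log R_{\bpi'}-g$. For $0<\beta\le\frac12$ we have $\E e^{-\beta\xi}\le1-\beta\eta+C\beta^2$. Fix $\beta$ so small that this is at most $1-\beta\eta/2$. The same splitting gives
\[
\E[W_{t+1}^{-\beta}]\le(1-\beta\eta/2)\,\E[W_t^{-\beta}]+C.
\]
Thus $\E[W_T^{-\beta}]\le A^\beta e^{-\beta\eta T/2}+C\le C$ for $T\ge(2/\eta)\log A$. By Jensen's inequality, $\E[W_T]\ge(\E[W_T^{-\beta}])^{-1/\beta}\ge1/C$. \qed

\subsection{Proof of Theorem~\ref{thm:frontier}}

For $0<q<1$ let $\bpi_q$ maximize $\Lambda_\bpi(q)$ over $K$, and let $\bpi_0=\bpi_+$. Put
\[
z_q=\Lambda_{\bpi_q}'(q),\qquad m_q=\Lambda(q)+(1-q)z_q,\qquad s_q=\Lambda(q)+(2-q)z_q.
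\]

\begin{lemma}\label{lem:tube}
The functions $m_q$ and $s_q$ are continuous on $[0,1)$, with $m_0=g_+$, $s_0=2g_+$, $m_q\ge g_+$, and $m_q\to\Lambda(1)$ as $q\uparrow1$. For each $q\in[0,1)$ and $\eta>0$, and for all large $T$, some policy satisfies
\[
\E[X_T]\ge e^{(m_q-2\eta)T},\qquad \E[X_T^2]\le e^{(\max\{s_q,2g_-\}+3\eta)T}.
\]
\end{lemma}

\begin{proof}
In the discrete model $\bpi_q$ maximizes $\E[(R_\bpi^q-1)/q]$, read as $\E[\log R_\bpi]$ at $q=0$. In the Black--Scholes model it maximizes $\bpi^\top\bmu-\frac12(1-q)\|\bpi\|_\bsig^2$. Both objectives are strictly concave in $\bpi$ for $q<1$. They, $\Lambda_\bpi(q)$ and $\Lambda'_\bpi(q)$ are jointly continuous on $[0,1]\times K$ by uniform integrability. So $\bpi_q$ is continuous on $[0,1)$, and $z_q$ is continuous and bounded. Convexity of $\Lambda_{\bpi_q}$ and \eqref{S:Lam0} give $z_q\ge\Lambda(q)/q\ge g_+$ for $q>0$. The first sentence follows.

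Hold $\bpi_q$ until the first integer time $\tau$ with $|\log X_\tau-z_q\tau|>\eta T$, and hold $\bpi_-$ afterwards. Let $\hat\PP$ be the measure under which each period is reweighted by $R_{\bpi_q}^qe^{-\Lambda(q)}$. Under $\hat\PP$ the log returns of $\bpi_q$ are i.i.d.\ with mean $z_q$, so $\hat\PP(\tau>T)\to1$ by the strong law. For $j\in\{1,2\}$ and $t\le T$,
\[
\E[X_t^j;\tau>t]=e^{\Lambda(q)t}\,\hat\E[X_t^{j-q};\tau>t].
\]
Taking $j=1$ gives $\E[X_T]\ge\frac12e^{(m_q-\eta)T}$ for large $T$. Taking $j=2$ gives $\E[X_t^2;\tau>t]\le e^{s_qt+2\eta T}$. Therefore
\[
\E[X_T^2]\le\E[X_T^2;\tau>T]+C\sum_{t=1}^T\E[X_{t-1}^2;\tau>t-1]\,e^{2g_-(T-t)}\le CT\,e^{(\max\{s_q,2g_-\}+2\eta)T}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
By Lemma~\ref{lem:basic}(c) we may replace the variance by the second moment. Suppose $\E[X_T]\ge e^{gT}$. Lemma~\ref{lem:basic}(a) gives $\E[X_T^2]\ge e^{2g_-T}$. With H\"older's inequality it also gives
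\[
(\E[X_T^2])^{1-q}\ge e^{((2-q)g-\Lambda(q))T}.
\]
Since $\frac{(2-q)g-\Lambda(q)}{1-q}=2g+\frac{qg-\Lambda(q)}{1-q}$, we obtain $V_T(g)\ge e^{v(g)T}/C$.

By \eqref{S:Lam0}, the supremum in \eqref{eq:v} is zero for $g\le g_+$ and positive for $g>g_+$. This identifies the set where $v(g)=2g$. The function $v$ is convex and finite on $(-\infty,\Lambda(1))$, hence continuous there.

For the upper bound there are three cases. If $\max\{g,g_-\}<g_+$, apply Proposition~\ref{prop:switch} to $\bpi_\pm$ with a growth rate slightly above $\max\{g,g_-\}$. If $g<g_+\le g_-$, apply Lemma~\ref{lem:tube} with $q=0$. If $g\ge g_+$, take $g'\in(g,\Lambda(1))$ and choose $q$ with $m_q=g'$. Then
\[
s_q=\frac{(2-q)g'-\Lambda(q)}{1-q}\le v(g'),
\]
so Lemma~\ref{lem:tube} gives $\limsup T^{-1}\log V_T(g)\le v(g')$. Let $g'\downarrow g$.

Finally, for $g_-<g<g_+$, Proposition~\ref{prop:switch} with a large fixed $A$ gives $V_T(g)\le Ce^{2gT}$ for large $T$.
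\end{proof}

\subsection{A random walk lemma}

Put $\rho_k=\Delta+(k+1)^{-1/2}$ for $\Delta\ge0$. Since $\rho_s\le\rho_T\sqrt{(T+1)/(s+1)}$ for $s\le T$, splitting the sum at $T/2$ gives
\begin{equation}\label{S:conv}
\sum_{s=0}^T\rho_s^{\,a}\,(T-s+1)^{-b}\le C\rho_T^{\,a}\qquad(0<a\le1,\ b>1).
\end{equation}
The next estimates are classical for a fixed centered walk. We need them uniformly in the drift, so we include a proof.

\begin{lemma}\label{lem:rw}
Let $S_k$ be a random walk from $0$ whose steps $\xi$ satisfy $\E\xi=\Delta\ge0$, $\Var[\xi]\ge v_0>0$ and $\E e^{|\xi|}\le C_0$. For all $k\ge0$, $x\ge0$ and $\beta>0$,
\begin{align}
&p_k:=\PP\big(\min_{j\le k}S_j\ge0\big)\asymp\rho_k,\qquad \PP\big(\min_{j\le k}S_j\ge-x\big)\le C(1+x)\rho_k,\label{S:rw1}\\
&\E\big[e^{-\beta S_k};\min_{j\le k}S_j\ge0\big]+\E\big[e^{\beta S_k};\max_{j\le k}S_j\le0\big]\le C(k+1)^{-3/2}.\label{S:rw2}
\end{align}
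The constants depend only on $v_0$ and $C_0$, and in \eqref{S:rw2} also on $\beta$.
\end{lemma}

\begin{proof}
We use the Spitzer--Baxter identity \citep[Chapters XII and XVIII]{Feller}. For any random walk, $\beta\ge0$ and $0\le z<1$,
\begin{equation}\label{S:spitzer}
\sum_{k\ge0}z^k\,\E\big[e^{-\beta S_k};\min_{j\le k}S_j\ge0\big]=\exp\Big\{\sum_{j\ge1}\frac{z^j}{j}\,\E[e^{-\beta S_j};S_j\ge0]\Big\}.
\end{equation}
We also use the Berry--Esseen theorem, by which the distribution function of $S_j$ is within $Cj^{-1/2}$ of the normal one with the same mean and variance. In particular, $S_j$ gives mass at most $Cj^{-1/2}$ to any unit interval.

Let $\beta>0$, and call the expectations on the left and right of \eqref{S:spitzer} $a_k$ and $d_j$. Then $d_j\le Cj^{-1/2}$, and so $\sum_ka_k\le C$. Differentiating \eqref{S:spitzer} gives $ka_k=\sum_{j=1}^kd_ja_{k-j}$. This first yields $a_k\le C/k$. Splitting the sum at $k/2$ then yields
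\[
ka_k\le\frac Ck\sum_{j\le k/2}j^{-1/2}+Ck^{-1/2}\sum_ia_i\le Ck^{-1/2}.
\]
The argument did not use the sign of the drift, so it applies to $-S$ as well. This proves \eqref{S:rw2}.

Now take $\beta=0$ and $z=1-1/k$ with $k\ge2$. Put $f_k=(1-z)\sum_jp_jz^j$. With $\Phi$ the normal distribution function,
\[
-\log f_k=\sum_{j\ge1}\frac{z^j}{j}\,\PP(S_j<0)=\sum_{j\ge1}\frac{z^j}{j}\,\Phi\big(-\Delta\sqrt{j/\Var[\xi]}\big)+O(1).
\]
Let $m=\max\{1,\min\{k,\Delta^{-2}\}\}$. For $j\le m$ the summand is $1/(2j)+O(1/k+\Delta j^{-1/2})$. The terms with $j>m$ add up to $O(1)$, by the decay of $z^j$ if $m=k$ and by the decay of $\Phi$ otherwise. Hence $f_k\asymp m^{-1/2}\asymp\rho_k$.

Since $p_j$ is nonincreasing, $p_k\le4f_k\le C\rho_k$. For an integer $L\ge2$ and $k\ge1$, monotonicity also gives
\[
\frac{\rho_k}{C\sqrt L}\le f_{Lk}\le\frac1{Lk}\sum_{j<k}p_j+p_k\le\frac{C\rho_k}{L}+p_k.
\]
A large fixed $L$ gives $p_k\ge\rho_k/C$.

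Finally take $\ell=\lceil L(1+x)^2\rceil$, with $L$ so large that $\PP(S_\ell\ge x)\ge1/4$. By Harris's inequality, increasing events of independent variables are positively correlated. So $\PP(\min_{j\le\ell}S_j\ge0,\ S_\ell\ge x)\ge p_\ell/4\ge1/(C(1+x))$. The Markov property at time $\ell$ gives
\[
p_k\ge p_{\ell+k}\ge\frac{\PP(\min_{j\le k}S_j\ge-x)}{C(1+x)},
\]
which completes \eqref{S:rw1}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:phase}}

\paragraph{Part (i).}
Write $\gamma(q)$ for the expression maximized in \eqref{eq:gamma}. By \eqref{S:Lam0}, $\gamma(q)>0$ for small $q>0$. Lemma~\ref{lem:basic}(a) and \eqref{S:holder} give $H(X_T)\le e^{-\gamma(q)T}$ for every policy and every $q$. The upper bound now follows from \eqref{S:SRH}.

For the lower bound we use Lemma~\ref{lem:tube}. Since $m_q\ge g_+>0$, its policies have $\E[X_T]\ge2$ for small $\eta$ and large $T$. By \eqref{S:SRH},
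\[
\liminf_{T\to\infty}\frac2T\log\SR_T^\ast\ge2m_q-\max\{s_q,2g_-\}\qquad(0\le q<1).
\]
We have $s_0=2g_+<2g_-$. If $s_q=2g_-$ for some $q$, then $z_q=(2g_--\Lambda(q))/(2-q)$, and the right side equals $-\gamma(q)\ge-\gamma$. Otherwise $s_q<2g_-$ for all $q<1$. Letting $q\uparrow1$, the right side tends to $2\Lambda(1)-2g_-=-\gamma(1)\ge-\gamma$.

\paragraph{Part (ii), upper bound.}
We show that every policy satisfies
\begin{equation}\label{S:upper}
H(X_T)\le C\rho_T\qquad(T\ge0).
\end{equation}
By Lemma~\ref{lem:basic}(c), this bounds the Sharpe ratio by $C\sqrt{\rho_T}$.

All times in this proof are integers. Put $W_t=X_te^{-g_-t}$, $S_t=\log X_t^+-g_-t$ and $N_t=X_t/X_t^+$, so that $W_t=N_te^{S_t}$. The walk $S$ has drift $\Delta$, and its steps are nondegenerate because $\bpi_+\neq\bzero$. So Lemma~\ref{lem:rw} applies.

Let $M=\E[W_T^2]$, fix $L>0$, and let $G=\{\max_{t\le T}W_t\le L\}$. Since $W_t^2$ is a submartingale, Doob's inequality gives $\PP(G^c)\le M/L^2$. By Cauchy--Schwarz,
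\[
\E[W_T;G^c]\le M/L.
\]
On $G$, for every $s\le T$,
\[
W_T\le L^{5/6}\,W_T^{1/6}\le L\,(N_T/N_s)^{1/6}\,e^{(S_T-S_s)/6}.
\]
Use this at a time $s$ where $S$ attains its maximum on $[0,T]$, and sum over the possible values of $s$:
\[
\E[W_T;G]\le L\sum_{s=0}^T\E\Big[\mathbf 1\big\{S_s=\max_{j\le s}S_j\big\}\,(N_T/N_s)^{1/6}\,e^{(S_T-S_s)/6}\,\mathbf 1\big\{\max_{s\le j\le T}S_j\le S_s\big\}\Big].
\]
The first indicator is $\cF_s$-measurable, and by time reversal it has mean $p_s$. Condition on $\cF_s$ and apply H\"older's inequality with exponents $6$ and $6/5$. Lemma~\ref{lem:basic}(b) gives $\E[N_T/N_s\mid\cF_s]\le1$. By \eqref{S:rw2}, the conditional mean of the remaining factors is therefore at most
\[
\Big(\E\big[e^{S_{T-s}/5};\max_{j\le T-s}S_j\le0\big]\Big)^{5/6}\le C(T-s+1)^{-5/4}.
\]
By \eqref{S:rw1} and \eqref{S:conv}, $\E[W_T;G]\le CL\rho_T$. Thus $\E[W_T]\le M/L+CL\rho_T$, and the choice $L=\sqrt{M/\rho_T}$ proves \eqref{S:upper}.

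\paragraph{Part (ii), lower bound.}
We show that the rule \eqref{eq:curved} has $H(X_T)\ge\rho_T/C$. Now put
\[
W_t=X_te^{-g_-t}(T+1)^{-2},\qquad b_t=(T-t+1)^{-2}.
\]
Then $W_0=b_0$, and the rule holds $\bpi_+$ exactly when $W_t\le b_t$.

\emph{Second moment.} Let $M_t=\E[W_t^2]$. Holding $\bpi_-$ leaves the conditional second moment of $W$ unchanged. Applying \eqref{S:upper} at time $t$,
\[
M_{t+1}-M_t\le C\,\E[W_t^2;W_t\le b_t]\le Cb_t\,\E[W_t]\le Cb_t\sqrt{\rho_tM_t}.
\]
Hence $\sqrt{M_{t+1}}\le\sqrt{M_t}+Cb_t\sqrt{\rho_t}$. Summing and using \eqref{S:conv} gives
\begin{equation}\label{S:second}
M_T\le C\rho_T.
\end{equation}

\emph{Mean.} Number the periods backwards. For $1\le k\le T$, let $\xi_k$ and $\xi_k'$ be the log returns of $\bpi_+$ and $\bpi_-$ in period $T-k$, each minus $g_-$. Put $\hat S_k=\xi_1+\dots+\xi_k$ and $\zeta_k=\min\{\xi_k,\xi_k'\}$. If $T-k$ is the last period in which $\bpi_-$ is held, then $\log W_T\ge\log b_{T-k}+\xi_k'+\hat S_{k-1}$. If $\bpi_-$ is never held, then $\log W_T=\log b_0+\hat S_T$. In both cases
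\begin{equation}\label{S:lastexit}
\log W_T\ge\min_{1\le k\le T}\big\{\hat S_{k-1}+\zeta_k-2\log(k+1)\big\}.
\end{equation}
Let $E_k=\{\min_{j\le k}\hat S_j\ge0\}$. For $A>0$, let $F_k$ be the event that the $k$th term in \eqref{S:lastexit} is below $-A$. Then
\[
\mathbf 1_{F_k}\le e^{-A/8}(k+1)^{1/4}e^{-(\hat S_{k-1}+\zeta_k)/8}.
\]
By \eqref{S:rw1}, given the first $k$ backward periods, $E_T$ has probability at most $C(1+\hat S_k)\rho_{T-k}\mathbf 1_{E_k}$. On $E_k$ we have $1+\hat S_k\le(1+\hat S_{k-1})(1+|\xi_k|)$. The pair $(\xi_k,\zeta_k)$ is independent of $\hat S_1,\dots,\hat S_{k-1}$, and $\E[(1+|\xi_k|)e^{-\zeta_k/8}]\le C$. Since $(1+y)e^{-y/8}\le Ce^{-y/16}$ for $y\ge0$, estimate \eqref{S:rw2} gives
\[
\PP(E_T\cap F_k)\le Ce^{-A/8}(k+1)^{1/4}\rho_{T-k}\,\E\big[e^{-\hat S_{k-1}/16};E_{k-1}\big]\le Ce^{-A/8}(k+1)^{-5/4}\rho_{T-k}.
\]
By \eqref{S:conv}, these terms add up to at most $Ce^{-A/8}\rho_T$. On the other hand $\PP(E_T)\ge\rho_T/C$. For a large fixed $A$, therefore, $\PP(W_T\ge e^{-A})\ge\rho_T/C$, and so $\E[W_T]\ge\rho_T/C$. Together with \eqref{S:second}, this gives $H(X_T)\ge\rho_T/C$.

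\emph{Passing to the Sharpe ratio.} Let $\bw\in K$ have $g_0=\E[\log R_\bw]>0$, so that $g_+\ge g_0$. If $g_-\ge g_0/2$, the rule \eqref{eq:curved} has
\[
(\E[X_T])^2=H(X_T)\,\E[X_T^2]\ge T^{-1/2}e^{g_0T}/C\ge4\qquad(T\ge T_0),
\]
and \eqref{S:SRH} gives the lower bound in \eqref{eq:scaling}. If $g_-<g_0/2$, apply Proposition~\ref{prop:switch} with $g=3g_0/4$, $\eta=g_0/4$ and $A=1$. The Sharpe ratio is then at least $1/C$ for $T\ge T_0$. This suffices because $\Delta$ is bounded.

\emph{Uniformity.} The constants depend only on the market, $g_0$, the moment bound on $\bar K$, and the minima over $\bar K$ of $\|\bpi\|_\bsig$ and $\Var[\log R_\bpi]$. Both minima are positive, because the functions are continuous and vanish only at $\bzero$. \qed

\subsection{Proof of Corollary~\ref{cor:te}}

For $\bpi=\bw+\ba$,
\[
\bpi^\top\bmu\mp\tfrac12\|\bpi\|_\bsig^2=\bw^\top\bmu\mp\tfrac12\sigma^2+\ba^\top(\bmu\mp\bsig\bw)\mp\tfrac12\|\ba\|_\bsig^2.
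\]
Hence $g_\pm=\bw^\top\bmu\mp\frac12\sigma^2\pm\phi_\epsilon(d_\mp)$, which is \eqref{eq:gap}. For $\cS=\mR^p$, $d_\pm^2=\theta^2\pm2\sigma\theta_w+\sigma^2$.

The gap equals $-\sigma^2$ at $\epsilon=0$. It is positive at $\epsilon=\sigma$, since then $\bzero\in K_\epsilon$ and $g_-\le0<g_+$. On $[0,\sigma]$ its derivative $(d_+-\epsilon)+\max\{d_--\epsilon,0\}$ lies between $\theta_w$ and $d_++d_-$. So the zero is unique and $\Delta\asymp\epsilon-\epsilon^\ast$ to its right. For $\epsilon\le d_-$ we have $\Delta=\epsilon(d_++d_-)-\epsilon^2-\sigma^2$, which gives \eqref{eq:epsstar}. The claims for $\epsilon<\sigma$ follow from Theorem~\ref{thm:phase}, with $\bar K=K_{\epsilon_1}$ for the uniform statement.

Let $\epsilon>\sigma$, so that $\bzero$ is interior to $K_\epsilon$. No square-integrable policy exceeds the Sharpe ratio $\sqrt{e^{\theta^2T}-1}$ \citep{ZhouLi}. Let $Y_0=1$ and
\[
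dY_t=-Y_t\,\bmu^\top\bsig^{-1}(\bmu\,dt+\bsig^{1/2}d\bB_t).
\]
Then $\E[Y_T]=\E[Y_T^2]=e^{-\theta^2T}$, so the gain $1-Y_T$ has exactly this Sharpe ratio. Invest the amounts $\delta Y_t\bsig^{-1}\bmu$ until the time $\tau$ at which $Y$ reaches $\delta^{-1/2}$, and hold cash afterwards. For small $\delta$ the weights stay in $K_\epsilon$, and $X_T=1+\delta(1-Y_{T\wedge\tau})$. As $\delta\downarrow0$, $Y_{T\wedge\tau}\to Y_T$ in $L^2$ by dominated convergence. \qed

\section{Proofs for Section 3}

\subsection{Proof of Theorem~\ref{thm:robust}}

\paragraph{Part (i).}
We use the minimax theorem of \citet{Fan}. If $f(\bpi,m)$ is concave and continuous in $\bpi$ on a compact convex set, and affine in $m$ on a convex set, then $\max_\bpi\inf_mf=\inf_m\max_\bpi f$.

Apply it to $\E[\log R_\bpi]$. Apply it also to $-\E[R_\bpi^2]$ in the discrete model and to $-\Lambda_\bpi(2)$ in the Black--Scholes model. This gives $\bpi',\bpi''\in K$ with $\E[\log R_{\bpi'}]\ge G_+$ and $\frac12\log\E[R_{\bpi''}^2]\le G_-$ in every market of $\cM$. Proposition~\ref{prop:switch} with $A=1$, together with \eqref{S:SRH}, finishes the proof.

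\paragraph{Part (ii).}
Choose two markets in $\cM$ such that $g_-$ in the first exceeds $g_+$ in the second. Both rates are continuous along the segment joining them. We can therefore shorten the segment slightly at both ends and keep the strict inequality. Divide the shortened segment into $J$ equal steps, and label the markets $0,\dots,J$. Superscripts refer to these markets. By \eqref{S:Lam0} there are $q\in(0,1)$ and $\eta>0$, not depending on $J$, with
\[
g_-^{(0)}-\Lambda^{(J)}(q)/q=2\eta.
\]

Neighboring markets have one-period $\chi^2$-divergence at most $C/J^2$. In the Black--Scholes model this follows from Girsanov's theorem. In the discrete model, let $f_0,f_1$ be densities of the two original laws and $f_s=(1-s)f_0+sf_1$. For $s'\in[s_0,1-s_0]$,
\[
\int\frac{(f_s-f_{s'})^2}{f_{s'}}\le\frac{2(s-s')^2}{s_0}.
\]
The policy sees at most $(1+\kappa)T$ periods. By Cauchy--Schwarz, every event $F$ determined by these periods and by the randomization satisfies
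\[
\PP^{(j)}(F)^2\le\PP^{(j+1)}(F)\,e^{C_1T/J^2},
\]
where $C_1$ does not depend on $J$.

Fix a policy. Let $x_j$ be its expected terminal wealth in market $j$, and let $h$ be the smallest value of $H(X_T)$ in the $J+1$ markets. By the Paley--Zygmund inequality, $\PP^{(j)}(X_T\ge x_j/2)\ge h/4$. Therefore
\[
x_{j+1}^2\ge h\,\E^{(j+1)}[X_T^2]\ge h\cdot\frac{x_j^2}{4}\cdot\frac{h^2}{16}\,e^{-C_1T/J^2}.
\]
Multiplying these inequalities gives $x_0\le x_J\,(8h^{-3/2})^Je^{C_1T/(2J)}$.

At the two ends we use Lemma~\ref{lem:basic}(a). In market $0$ it gives $x_0\ge h^{1/2}e^{g_-^{(0)}T}$. In market $J$, with H\"older's inequality, it gives $x_J^{2-q}\le e^{\Lambda^{(J)}(q)T}(x_J^2/h)^{1-q}$, and so $x_J\le h^{-1/q}e^{\Lambda^{(J)}(q)T/q}$. Fix $J\ge C_1/(2\eta)$. The three bounds combine to
\[
e^{\eta T}\le8^J\,h^{-(3J/2+1/q+1/2)}.
\]
Thus $h$ is exponentially small in $T$, uniformly over policies, and \eqref{S:SRH} gives the claim. \qed

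\subsection{Proof of Theorem~\ref{thm:hd}}

Change coordinates to $\bx=\bsig^{1/2}\bpi$ and $\bth=\bsig^{-1/2}\bmu$. The reference becomes $\sigma\be$ for a unit vector $\be$, and $\bth=\theta_w\be+\alpha\bU$ for a unit vector $\bU\perp\be$. Let $\by_t$ be the component orthogonal to $\be$ of the sample mean of $\bth$ over the $n+t$ periods seen by time $t$, and put $\bff_t=\by_t/\|\by_t\|$. Then $\by_t$ equals $\alpha\bU$ plus isotropic Gaussian noise of variance $1/(n+t)$ in $p-1$ dimensions.

Gaussian and $\chi^2$ tail bounds give the following, uniformly in $\bU$ and in $t\le T_n=o(n)$. For each $\delta>0$ there is $b>0$ such that, for large $n$, outside an event of probability $e^{-bn}$,
\begin{equation}\label{S:conc}
\big|\|\by_t\|^2-\alpha^2-c\big|\le\delta,\qquad |\bff_t^\top\bth-\alpha_c|\le\delta.
\end{equation}

\paragraph{Part (i).}
Put $\hat\theta_w=\bw^\top\hat\bmu/\sigma$ and $\hat\alpha_c=\max\{\|\by_0\|^2-p/n,\,0\}/\|\by_0\|$. These converge in probability to $\theta_w$ and $\alpha_c$. Compute the rates $\hat g_\pm$ and the two optimal portfolios of the reduced market with these estimates in place of $(\theta_w,\alpha_c)$. Map each portfolio $(x_1,x_2)$ to $\bx=x_1\be+x_2\bff_0$, which lies in the mandate. Use the switching rule with $A=1$ and with $g$ the midpoint of $\max\{\hat g_-,0\}$ and $\hat g_+$.

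The true drift of $\bx$ is $x_1\theta_w+x_2\bff_0^\top\bth$, and its true variance is $x_1^2+x_2^2$. By \eqref{S:conc}, the true growth rates of the two portfolios differ from $\hat g_\pm$ by $o_P(1)$. The estimates $\hat g_\pm$ converge to the rates of the reduced market, where $g_+>\max\{g_-,0\}$. So, with probability tending to one, the hypotheses of Proposition~\ref{prop:switch} hold with fixed $\eta$ and $C_0$, and $g$ is bounded away from zero. The claim follows from \eqref{S:SRH}.

\paragraph{Part (ii).}
Write $T=T_n$ and draw $\bU$ uniformly from the unit sphere of $\be^\perp$. The likelihood of the data up to time $t$ depends on $\bU$ only through $\bU^\top\by_t$. So, given the data and $\bU^\top\bff_t$, the component of $\bU$ orthogonal to $\bff_t$ is rotation invariant in $p-2$ dimensions. Its inner product with any data-dependent unit vector exceeds $\delta$ in absolute value with probability at most $2e^{-(p-2)\delta^2/2}$.

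Write the position of the policy as $\bx_t=x_{1,t}\be+\bx_t^\perp$, where $\|\bx_t^\perp\|\le\epsilon$. Split $\bx_t^\perp$ along $\bff_t$ and its orthogonal complement, and use \eqref{S:conc}. For each fixed $\delta>0$, the event
\[
F_t=\big\{|\bth^\top\bx_t^\perp|>\alpha_c\|\bx_t^\perp\|+\delta\big\}
\]
then has probability at most $e^{-4bn}$, for some $b>0$, all large $n$ and all $t\le T$.

Let $\PP_0$ and $\E_0$ be conditional on $\bU$ and the training sample. By Markov's and the Cauchy--Schwarz inequalities, with probability tending to one,
\begin{equation}\label{S:bad}
\int_0^T\PP_0(F_t)^{1/2}\,dt\le e^{-bn}.
\end{equation}
Let $\Lambda^c$ and $g_-^c$ denote the quantities of the reduced market, and let $q$ attain $\gamma_c$. Both points $(x_{1,t},\pm\|\bx_t^\perp\|)$ belong to the mandate of the reduced market. Outside $F_t$, therefore,
\[
\Lambda_{\bpi_t}(q)\le\Lambda^c(q)+\delta,\qquad \Lambda_{\bpi_t}(2)\ge2g_-^c-2\delta.
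\]
On $F_t$ both quantities are bounded in absolute value by a constant that does not depend on $n$. For $j\in\{q,2\}$, It\^o's formula gives $\frac{d}{dt}\E_0[X_t^j]=\E_0[\Lambda_{\bpi_t}(j)X_t^j]$ for almost every $t$. Also $\E_0[X_t^j;F_t]\le e^{CT}\PP_0(F_t)^{1/2}$. Integrating and using \eqref{S:bad},
\[
\E_0[X_T^q]\le e^{(\Lambda^c(q)+\delta)T}\big(1+e^{CT-bn}\big),\qquad \E_0[X_T^2]\ge e^{2(g_-^c-\delta)T}\big(1-e^{CT-bn}\big).
\]
Since $T=o(n)$, inequality \eqref{S:holder} shows that the conditional value of $H(X_T)$ is at most $2e^{-(\gamma_c-4\delta)T}$ for large $n$. Take $4\delta<\gamma_c-\gamma'$. By \eqref{S:SRH}, the out-of-sample Sharpe ratio is at most $e^{-\gamma'T/2}$ with probability tending to one, averaged over $\bU$. For each $n$, some value of $\bU$ gives at least the average probability. That value defines $\bmu_n$. \qed

\end{document}
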